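# A Near-Optimal Convergence Rate for Ranking Refinement with Decision Stumps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the boosting algorithm of Jin, Valizadegan and Li for **ranking refinement**, which minimizes a product of two pairwise exponential losses. Their main theorem bounds the decrease of this product, but says neither which value is approached nor how quickly. We answer both questions for the unmodified algorithm with decision stumps. For every $\delta>0$, it comes within a factor $1+\varepsilon$ of any combination of stumps of total weight $B$ in $O(B^2\varepsilon^{-1-\delta})$ rounds. The constant is independent of the number of instances, the base ranker and the feedback pairs. With one feature, the result holds for all data. With several features, it holds when their joint distribution is comparable to the product of its marginals. We also show that $\Omega(B^2/\varepsilon)$ rounds can be necessary. The published bound of this type for AdaBoost is $O(B^6\varepsilon^{-5})$, and for arbitrary dictionaries our rate is known to be impossible even with the squared loss.

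**Categories and Subject Descriptors:** H.3.3 [Information Systems]: Information Search and Retrieval; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory.

**Keywords:** Learning to Rank, Boosting, Decision Stumps, Convergence Rate.

## 1. INTRODUCTION

Ranking refinement learns a ranking function from an imperfect base ranker and a set of noisy preferences. Jin, Valizadegan and Li [1] attach an exponential loss to each source and minimize the product $L_p$ of the two losses by boosting. Their main result [1, Theorem 2] states that after $t$ rounds

$$L_p^t\le L_p^0\exp\Big(-\sum_{s<t}(\sqrt{\mu_s}-\sqrt{\nu_s})^2\Big),\tag{1}$$

where $\mu_s$ and $\nu_s$ are the weights of the pairs that classifier $s$ orders correctly and incorrectly. When the feedback is smoothed with a parameter $\eta>0$, the sum in (1) never exceeds $\ln(4/\eta)$ (Section 3.3). The bound therefore gives no rate of convergence.

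The question is then how many rounds are needed to compete with a good ranking function. We determine the exponent for decision stumps in two settings.

**One feature.** The stumps are thresholds on a single score. The scores, the base ranker and the feedback are arbitrary.

**Several features.** The ranking function is additive. The features may be dependent, provided their joint frequencies are within a constant factor of those of independent features. The base ranker and the feedback are again arbitrary.

The usual analysis bounds the distance to the competitor by its initial value plus the sum of all step sizes, and permits this sum to grow like a power of $1/\varepsilon$. We prove that for stumps it grows more slowly than every power. Our result needs $\eta>0$ and an exactly optimal stump in each round. It leaves a factor $\varepsilon^{-\delta}$ between the upper and lower bounds, and we have not optimized the constants.

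## 2. RELATED WORK

Bounds such as (1) go back to the analysis of RankBoost [2]. Linear convergence of boosting with an attained minimum was proved by Rätsch, Mika and Warmuth [3] and by Telgarsky [4], with constants that depend on the data. Grubb and Bagnell [5] obtain a linear rate by assuming that every gradient is well aligned with some weak hypothesis. Locatello et al. [6] obtain the rate $1/t$ in terms of the radius of a level set. For stumps, these constants can deteriorate with the number of distinct feature values.

The closest work is that of Mukherjee, Rudin and Schapire [7]. They prove that AdaBoost comes within $\varepsilon$ of any combination of $\ell_1$-norm $B$ in $13B^6\varepsilon^{-5}$ rounds. They conjectured the bound $O(B^2/\varepsilon)$ and proved it for a modified algorithm that rescales its iterate. For the squared loss, with a target of bounded $\ell_1$-norm, the unmodified greedy algorithm has squared error $O(t^{-1/3})$ by DeVore and Temlyakov [8]. Klusowski and Siegel [9] show that the exact exponent over all dictionaries is about $0.365$. We reach every exponent below $1$ by using the structure of stumps. We make no claim about general classes of weak hypotheses.

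Several ingredients come from earlier work. Tracking the gap together with the accumulated step size is the method of [7, 8]. Hastie et al. [10] observed that stagewise regression with infinitesimal steps has monotone paths for step functions of one variable. Our comparison of a threshold with the two ends of an interval resembles Tropp's exact recovery condition [11]. The adaptive partition follows Birman and Solomjak [12], and the assumption on the features is a discrete form of Stone's condition for additive models [13].

## 3. RANKING REFINEMENT WITH STUMPS

### 3.1 Problem Definition

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be the instances. Let $\pi$ be their empirical distribution, with marginals $\pi_1,\dots,\pi_d$. We assume that the data are **$M$-regular**:

$$M^{-1}\,\pi_1\otimes\dots\otimes\pi_d\ \le\ \pi\ \le\ M\,\pi_1\otimes\dots\otimes\pi_d .$$

Every data set with $d=1$ is $1$-regular. For general $d$, suppose the instances are drawn independently from a density on $[0,1]^d$ with values in $[1/M_0,M_0]$, and each feature is rounded to one of $S$ equal bins. Chernoff bounds on the cell counts show that the data are $(2M_0)^{d+1}$-regular with probability at least $1-2S^d\exp(-n/(8M_0S^d))$.

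A **stump** is a classifier $I(x^k\le a)$ or $I(x^k>a)$. Combinations of stumps are the additive functions $F=\sum_kF^k(x^k)$. We identify functions that differ by a constant, and center each component under $\pi_k$. Let $\|F\|$ be the sum of the total variations of the components. This is the least total weight of a combination of stumps representing $F$.

We lay out the values of feature $k$ in increasing order on $[0,1]$, as intervals whose lengths are their frequencies. Each $F^k$ becomes a step function, and each stump has a cut point $z\in[0,1]$. Integrals are with respect to Lebesgue measure, over $[0,1]$ unless indicated. We put $u(z)=\min(z,1-z)$.

The symbol $\mathbb E$ averages over independent uniform indices $i,j$. Under $\mathbb E^\otimes$, all $2d$ coordinates of $(\mathbf x_i,\mathbf x_j)$ are independent, with the same marginals. For nonnegative functions of $(\mathbf x_i,\mathbf x_j)$, the two averages agree within a factor $M^2$. This remains true after conditioning on $x_i^k$.

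### 3.2 Encoding Ranking Information

In [1], the base ranker is encoded by a softmax matrix $W$, and the feedback by a matrix $T$ with entries $\eta/2$ and $1-\eta/2$. We fix $\eta\in(0,1]$ and use only

$$W_{ij}\ge0,\qquad W_{ij}+W_{ji}=1,\qquad \eta/2\le T_{ij}\le1 .$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $\eta,d,M$. A letter subscript, as in $C_\delta$, indicates one further dependence.

### 3.3 Objective Function

Define

$$P_W(F)=\mathbb E[W_{ij}e^{F_j-F_i}],\qquad P_T(F)=\mathbb E[T_{ij}e^{F_j-F_i}].$$

The objective is $L_p=n^4P_WP_T$, and $\Phi=\ln P_W+\ln P_T$ is convex. Symmetrizing in $i,j$ gives

$$P_W\ge\tfrac12\mathbb E e^{-|F_i-F_j|},\qquad P_T\ge\tfrac\eta2\mathbb E\cosh(F_i-F_j).\tag{2}$$

By Cauchy–Schwarz, $P_WP_T\ge\eta/8$, whereas $P_W(0)P_T(0)\le1/2$. This proves the bound $\ln(4/\eta)$ on the sum in (1).

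The pair weights, scaled by $n^2$ relative to [1], are

$$\gamma_{ij}=\Big(\frac{W_{ij}}{P_W}+\frac{T_{ij}}{P_T}\Big)e^{F_j-F_i},\qquad \mathbb E\gamma_{ij}=2 .$$

Let $w^k$ be the conditional expectation of $\gamma_{ij}-\gamma_{ji}$ given $x_i^k$, so that $\int w^k=0$. The negative derivative of $\Phi$ in an additive direction $h$ is

$$G_F(h)=\mathbb E[\gamma_{ij}(h_i-h_j)]=\sum_k\int w^kh^k .$$

Let $\theta(F)$ be the maximum of $G_F(f)$ over all stumps $f$. The primitive of $w^k$ is linear between consecutive cut points. Hence

$$\theta(F)=\max_{k,z}\Big|\int_0^zw^k\Big|,\qquad |G_F(h)|\le\theta(F)\|h\|.\tag{3}$$

Call an additive $F$ **admissible** if $\Phi(F)\le\Phi(0)$.

**LEMMA 1.** *If $F$ is admissible, then $P_W,P_T\asymp1$, $\int\cosh F^k\le C$, and $w^k=\tilde p\,e^{-F^k}-\tilde q\,e^{F^k}$ for functions $\tilde p,\tilde q\asymp1$. In particular, there is a constant $K_0$ such that $w^k$ and $F^k$ have strictly opposite signs wherever $|F^k|>K_0$.*

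The admissible set is therefore compact. The next lemma describes the objective relative to a penalized minimizer. Write

$$N(r)=\sum_k\int(\cosh r^k-1),\qquad |h|_1=\sum_k\int|h^k| .$$

**LEMMA 2.** *Let $\lambda\ge0$, and let $F^*$ minimize $\Phi(F)+\lambda\|F\|$ over additive functions. Then $\theta(F^*)\le\lambda$. For every admissible $F$, with $r=F^*-F$, we have $N(r)\le C$ and the following.*

*(a) $\Phi(F)-\Phi(F^*)-G_{F^*}(r)\asymp N(r)$.*

*(b) At each point $z$ of each feature $k$, $w^k=p\,e^{r^k}-q\,e^{-r^k}$, where $p,q\asymp1$ and*
$$p=p^*+\ell(r)+O(N(r)),\qquad q=q^*+\ell'(r)+O(N(r)).$$
*Here $p^*,q^*$ are the values of $p,q$ at $F^*$. The linear functionals $\ell,\ell'$ depend on $k,z,F^*$ but not on $F$, and satisfy $|\ell(h)|+|\ell'(h)|\le C|h|_1$.*

*(c) There is a symmetric bilinear form $Q$, independent of $F$, with $Q(h,h)\asymp\sum_k\int(h^k)^2$ and $|Q(h,h')|\le C|h|_1\|h'\|_\infty$, such that*
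$$G_F(h)=G_{F^*}(h)+Q(r,h)+O(N(r)\|h\|_\infty).$$

Appendices A and B contain the proofs. The function

$$\rho^k=|p-p^*|+|q-q^*|\le C\sqrt{N(r)}\tag{4}$$

measures how the other features and the other instances disturb the gradient along feature $k$.

### 3.4 Convergence of the Boosting Algorithm

**Algorithm 1** (Jin, Valizadegan and Li [1], with stumps). Set $F_0=0$. For $t=0,1,\dots$:

1. Compute $\gamma$ at $F_t$. Choose any stump $f_t$ maximizing $G_{F_t}(f)$, and let $\theta_t=\theta(F_t)$. Stop if $\theta_t=0$.
2. Put $\mu_t=\mathbb E[\gamma_{ij}f_t(\mathbf x_i)(1-f_t(\mathbf x_j))]$ and $\nu_t=\mathbb E[\gamma_{ij}f_t(\mathbf x_j)(1-f_t(\mathbf x_i))]$, so that $\theta_t=\mu_t-\nu_t$.
3. Put $\alpha_t=\frac12\ln(\mu_t/\nu_t)$ and $F_{t+1}=F_t+\alpha_tf_t$.

If the algorithm stops, it has reached an additive minimizer, and we keep $F_t$ fixed from then on. We first record a sharpening of (1). It combines the usual normalizer calculation [2] with the inequality of arithmetic and geometric means.

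**THEOREM 1.** *For arbitrary data and arbitrary nonconstant binary classifiers in steps 2 and 3,*
$$L_p(F_t)\le L_p(0)\prod_{s<t}\Big(1-\tfrac12(\sqrt{\mu_s}-\sqrt{\nu_s})^2\Big)^2 .$$

Our main result replaces the starting value by the value of any competitor, and the unknown $\mu_s,\nu_s$ by a rate.

**THEOREM 2.** *For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta,\eta,d,M$, with the following property. On $M$-regular data, for every $B\ge1$, every additive $F^\circ$ with $\|F^\circ\|\le B$, and every $t\ge1$, Algorithm 1 satisfies*
$$L_p(F_t)\le L_p(F^\circ)\exp\Big[\big(C_\delta B^2/t\big)^{1/(1+\delta)}\Big].$$
*In particular, for $0<\varepsilon\le1$, it reaches $L_p(F_t)\le(1+\varepsilon)L_p(F^\circ)$ within $O_\delta(B^2\varepsilon^{-1-\delta})$ rounds.*

The proof starts from estimates for one round. Let $z_t$ be the cut point of $f_t$, and put $\Delta_t=\Phi(F_t)-\Phi(F_{t+1})$ and $\underline\theta_t=\min_{s\le t}\theta_s$.

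**LEMMA 3.** *Suppose $f_t$ uses feature $k$. Split any open interval containing $z_t$ into the part $I_+$ where $f_t=1$ and the part $I_-$ where $f_t=0$. Then, at $F_t$,*
$$\int_{I_+}w^k\ \ge\ 0\ \ge\ \int_{I_-}w^k.\tag{5}$$
*Moreover, for a constant $C_1\ge1$,*
$$\Delta_t\ge\theta_t^2/4,\qquad \Delta_t\ge c\,u(z_t)\alpha_t^2,\qquad \alpha_t\le C_1\Delta_t\big/\sqrt{\theta_t\underline\theta_t}.\tag{6}$$

Theorem 1 and Lemma 3 are proved in Appendix C. Define

$$R_t=\Phi(F_t)-\Phi(F^\circ),\qquad B_t=B+\sum_{s<t}\alpha_s,$$

and consider only rounds with $R_t>0$. Convexity and (3) give $R_t\le\theta_tB_t$. Since $R_t/B_t$ decreases and $\Delta_t/R_t\le\ln(R_t/R_{t+1})$, we obtain

$$\underline\theta_t\ge\frac{R_t}{B_t},\qquad \alpha_t\le C_1B_t\frac{\Delta_t}{R_t},\qquad B_t\le B_s\Big(\frac{R_s}{R_t}\Big)^{C_1}\quad(s\le t).\tag{7}$$

This is the type of estimate used in [7, 8]. Our task is to replace the exponent $C_1$ by an arbitrarily small one.

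### 3.5 Growth of the Total Step Size

Fix $K\ge1$ and a round $\tau$ with $R_\tau>0$ and

$$\theta_\tau\le KR_\tau/B_\tau.\tag{8}$$

Such a round provides a nearly stationary substitute for $F^\circ$. Take $F^*$ from Lemma 2 with $\lambda=2KR_\tau/B$. Minimality of $F^*$ and convexity at $F_\tau$ give, respectively,

$$\Phi(F^*)+\lambda\|F^*\|\le\Phi(F^\circ)+\lambda B,$$
$$\Phi(F^*)\ge\Phi(F_\tau)-\theta_\tau(\|F^*\|+B_\tau)\ge\Phi(F^\circ)-\tfrac\lambda2(\|F^*\|+B).$$

Thus $\|F^*\|\le3B$ and $|\Phi(F^*)-\Phi(F^\circ)|\le2\lambda B$. The residual $r_t=F^*-F_t$ consequently satisfies

$$\|r_t\|\le3B_t,\qquad \big|\Phi(F_t)-\Phi(F^*)-G_{F^*}(r_t)-R_t\big|\le5\lambda B_t.\tag{9}$$

Fix $A\ge3$, put $\Gamma=A^{C_1}$, and let $0<\zeta\le1/(10A\Gamma)$. Set $E_m=A^{-m}R_0$. **Window $m$** consists of the rounds $t\le\tau$ with $E_{m+1}<R_t\le E_m$. We ignore empty windows. Let $\beta_m$ be the value of $B_t$ at the first round of window $m$. By (7), $B_t\le\Gamma\beta_m$ throughout the window.

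- Window $m$ is **early** if $\lambda\beta_m\le\zeta E_m$. The early windows form an initial segment.
- A round $t$ of window $m$ is **slow** if $\theta_t\le\zeta^{-2}E_m/\beta_m$. Let $\bar\rho_m^k$ be the pointwise maximum of $\rho^k$ over these rounds, or zero if there are none.
- Window $m$ is **good** if it is early and $\sum_k\int(\bar\rho_m^k)^2\le\zeta^2E_m$.

In an early window, $5\lambda B_t\le R_t/2$. Hence (9) and Lemma 2(a) give

$$N(r_t)\asymp R_t,\tag{10}$$

with constants independent of $A$, $\zeta$ and $K$. The next two lemmas are the core of the argument.

**LEMMA 4.** *At most $C\zeta^{-4}$ early windows fail to be good.*

**LEMMA 5.** *There is $c_0\in(0,1]$, depending only on $\eta,d,M$, with the following property. If $\zeta$ is sufficiently small in terms of $A,\eta,d,M$, and $B\ge\zeta^{-2}$, then every round $t$ of a good window $m$ satisfies $\theta_t\ge c_0R_t/\beta_m$.*

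Lemma 4 holds because residuals from slow rounds of distant windows are nearly orthogonal. Lemma 5 holds because, by (5), a step can hardly increase the spread of the residual within a short interval. Together they show that $B_t$ grows by a factor $O(\ln A)$, rather than $A^{C_1}$, in all but a bounded number of early windows. We prove the lemmas in Appendices D and E, and Theorem 2 in Appendix F.

## 4. OPTIMALITY OF THE RATE

**THEOREM 3.** *For every $\eta\in(0,1]$ there are $c,\varepsilon_0>0$ with the following property. For all $B\ge1$ and $0<\varepsilon\le\varepsilon_0$, there is a problem with one feature, encoded as in [1], that has a minimizer $F^*$ with $\|F^*\|\le B$ and on which Algorithm 1 needs at least $cB^2/\varepsilon$ rounds to reach $(1+\varepsilon)L_p(F^*)$.*

The proof is in Appendix G. Thus the power of $B$ in Theorem 2 is exact, and the power of $1/\varepsilon$ is exact up to $\delta$. In particular, the gap does not decay exponentially at a rate independent of $n$.

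**Remark:** Theorem 3 of [1] asserts that $\Phi$ decreases in total by at least $\sum_s\theta_s$. This assertion is incorrect, and we do not use it. In the example of Appendix G with $n=2$, the first round has $\theta_0=\kappa/2$, while the entire available decrease is $O(\kappa^2)$.

## 5. CONCLUSION

With decision stumps on regular data, the original ranking refinement algorithm competes with every combination of weight $B$ after $B^2\varepsilon^{-1-o(1)}$ rounds, and this exponent is optimal. We do not know whether the $o(1)$ can be removed, or whether the same rate holds for several arbitrarily dependent features or for deeper trees.

## APPENDIX

## A. PROOF OF LEMMA 1

Let $V=\mathbb Ee^{F_j-F_i}=\mathbb E\cosh(F_i-F_j)\ge1$. The variance of $F_i$ is at most $V$. By Chebyshev's inequality, three quarters of the scores lie in a union of at most $5\sqrt V$ unit intervals. Two independent scores therefore share one of these intervals with probability at least $9/(80\sqrt V)$. From (2),

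$$\frac1{50\sqrt V}\le P_W\le V,\qquad \frac{\eta V}2\le P_T\le V.$$

Admissibility gives $P_WP_T\le1/2$. Hence $\sqrt V\le50/\eta$ and $P_W,P_T\asymp1$. In particular,

$$\gamma_{ij}\asymp e^{F_j-F_i}.\tag{11}$$

By regularity, $\prod_k(\int e^{F^k})(\int e^{-F^k})\le M^2V$. Each of these $2d$ integrals is at least $1$ by Jensen's inequality, so each lies in $[1,C]$.

By (11) and regularity, $\mathbb E[\gamma_{ij}\mid x_i^k]$ is comparable to $e^{-F^k}$ times a product of $2d-1$ of these integrals. The same argument gives $\mathbb E[\gamma_{ji}\mid x_i^k]\asymp e^{F^k}$. We define $\tilde p\,e^{-F^k}$ and $\tilde q\,e^{F^k}$ to be these two conditional expectations. □

## B. PROOF OF LEMMA 2

Comparison with $0$ shows that $F^*$ is admissible. Perturbing it by a stump gives $\theta(F^*)\le\lambda$. If $\max F^{*k}>K_0$, then lowering $F^{*k}$ slightly on the set where it is maximal decreases $\Phi$, by Lemma 1, and does not increase the variation. This contradicts minimality. The minimum is treated likewise, so $|F^{*k}|\le K_0$. Lemma 1 now gives $\int e^{\pm r^k}\in[1,C]$ and $N:=N(r)\le C$.

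Define probability densities on pairs by

$$a_{ij}=\frac{W_{ij}e^{F_j^*-F_i^*}}{P_W(F^*)},\qquad b_{ij}=\frac{T_{ij}e^{F_j^*-F_i^*}}{P_T(F^*)}.$$

They satisfy $0\le a\le C$ and $c\le b\le C$. Write $\mathbb E_a,\mathbb E_b$ for the corresponding averages. Put $X=r_i-r_j$ and $\psi(y)=e^y-1-y\ge0$.

(a) For any probability measure, $\ln\mathbb Ee^X-\mathbb EX=\min_y\mathbb E\psi(X-y)$. The quantity in (a) therefore equals

$$\min_y\mathbb E_a\psi(X-y)+\min_y\mathbb E_b\psi(X-y).$$

By the bounds on $a,b$ and regularity, this is comparable to

$$\min_y\mathbb E^\otimes\psi(X-y)=\sum_k\Big(\ln\int e^{r^k}+\ln\int e^{-r^k}\Big)\asymp N.$$

(b) Let $Y=X-r^k(x_i^k)$ and $\Lambda_{ij}=a_{ij}/\mathbb E_ae^X+b_{ij}/\mathbb E_be^X$. Since $\gamma_{ij}=\Lambda_{ij}e^X$, the representation of $w^k$ holds with

$$p=\mathbb E[\Lambda_{ij}e^Y\mid x_i^k],\qquad q=\mathbb E[\Lambda_{ji}e^{-Y}\mid x_i^k].$$

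These equal $\tilde p\,e^{-F^{*k}}$ and $\tilde q\,e^{F^{*k}}$, so $p,q\asymp1$.

Under $\mathbb E^\otimes$, each of $\psi(X),\psi(Y),\psi(-Y)$ has mean equal to a product of integrals $\int e^{\pm r^l}\in[1,1+2N]$, minus $1$. These means are $O(N)$. The means of $|X|$ and $|Y|$ are $O(|r|_1)=O(\sqrt N)$. Since $\mathbb E_ae^X=P_W(F)/P_W(F^*)\ge c$, it follows that

$$1/\mathbb E_ae^X=1-\mathbb E_aX+O(N),\tag{12}$$

and similarly for $b$. Substituting (12) and $e^Y=1+Y+\psi(Y)$ gives the expansion of $p$, with

$$\ell(r)=\mathbb E\big[a_{ij}(Y-\mathbb E_aX)+b_{ij}(Y-\mathbb E_bX)\mid x_i^k\big]=O(|r|_1).$$

The expansion of $q$ follows in the same way.

(c) Put $H=h_i-h_j$ and $H'=h_i'-h_j'$, and define

$$Q(h,h')=\operatorname{Cov}_a(H,H')+\operatorname{Cov}_b(H,H').$$

The bounds on $Q$ follow from the bounds on $a,b$, regularity, and $\operatorname{Var}H=\min_y\mathbb E(H-y)^2$. Finally,

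$$G_F(h)=\frac{\mathbb E_a[e^XH]}{\mathbb E_ae^X}+\frac{\mathbb E_b[e^XH]}{\mathbb E_be^X}.$$

Substituting (12) and $e^X=1+X+\psi(X)$ proves (c). □

## C. PROOF OF THEOREM 1 AND LEMMA 3

We omit the index $t$ when possible. A step multiplies $P_W$ and $P_T$ by two numbers whose sum is

$$\mathbb E[\gamma_{ij}e^{\alpha(f_j-f_i)}]=2-\mu-\nu+\mu e^{-\alpha}+\nu e^\alpha=2-(\sqrt\mu-\sqrt\nu)^2 .$$

Their product is at most the square of their mean. This proves Theorem 1. It also shows that all iterates are admissible and that

$$\Delta\ge(\sqrt\mu-\sqrt\nu)^2=\frac{\theta^2}{(\sqrt\mu+\sqrt\nu)^2}=2\sqrt{\mu\nu}\,(\cosh\alpha-1)=\theta\tanh\frac\alpha2.\tag{13}$$

By (3), moving the cut point to either end of the interval cannot increase $\int w^kf$. This is (5).

The first inequality in (6) follows from (13) and $\mu+\nu\le2$. The second follows from (13) because, by Cauchy–Schwarz and (11),

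$$\sqrt{\mu\nu}\ge\mathbb E\big[\sqrt{\gamma_{ij}\gamma_{ji}}\,f_i(1-f_j)\big]\ge c\,u(z_t).$$

Next we prove by induction that $z_t\ge c\,\underline\theta_t$. This is immediate if an earlier cut point on the same feature is at most $z_t$. Otherwise $F_t^k$ is constant on an interval $(0,z')$ with $z'>z_t$. By (5), $w^k$ does not have one strict sign throughout this interval. Lemma 1 then gives $|F_t^k|\le K_0$ and $|w^k|\le C$ there. Hence $\theta_t=|\int_0^{z_t}w^k|\le Cz_t$, which completes the induction. By symmetry, $u(z_t)\ge c\,\underline\theta_t$.

If $\alpha\le1$, then (13) gives $\alpha\le3\Delta/\theta$. If $\alpha>1$, then (13) gives $\Delta\ge\theta/3$, and so

$$\alpha\le C\sqrt{\Delta/\underline\theta}\le\sqrt3\,C\Delta\big/\sqrt{\theta\underline\theta}.$$

Both cases imply the third inequality in (6). □

## D. PROOF OF LEMMA 4

Fix a feature $k$ and a point $z$. In each early window $m$ that has slow rounds, choose a slow round $s_m$ attaining $\bar\rho_m^k(z)$. Obtain $v_m$ from $r_{s_m}$ by clipping each component to $[-1,1]$ and recentering. By (9) and (10),

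$$\|v_m\|_\infty\le2d,\quad \|v_m\|\le3B_{s_m},\quad |r_{s_m}-v_m|_1\le CE_m,\quad Q(v_m,v_m)\le CE_m .$$

For two such windows $m<m'$, we have $B_{s_m}\le\beta_{m'}$. Apply Lemma 2(c) at $F_{s_{m'}}$ with $h=v_m$, and use (3). This gives

$$|Q(v_{m'},v_m)|\le3(\theta_{s_{m'}}+\lambda)\beta_{m'}+CE_{m'}\le C\zeta^{-2}E_{m'} .$$

The $Q$-Gram matrix of the vectors $v_m/\sqrt{E_m}$ thus has entries of absolute value at most $C\zeta^{-2}A^{-|m-m'|/2}$. Summing along rows bounds its operator norm by $C\zeta^{-2}$.

The functionals $\ell,\ell'$ of Lemma 2(b) at $(k,z)$ are bounded by $CQ(h,h)^{1/2}$. Therefore

$$\sum_m\frac{\ell(v_m)^2+\ell'(v_m)^2}{E_m}\le C\zeta^{-2}.$$

Also $\bar\rho_m^k(z)\le|\ell(v_m)|+|\ell'(v_m)|+CE_m$ and $\sum_mE_m\le C$. Hence

$$\sum_{m\text{ early}}\bar\rho_m^k(z)^2/E_m\le C\zeta^{-2}.$$

Integrate over $z$ and sum over $k$. Each early window that is not good contributes more than $\zeta^2$, which proves the lemma. □

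## E. PROOF OF LEMMA 5

We first construct the partitions that we need.

**LEMMA 6.** *Let $\sigma$ be a finite measure on $(0,1)$ of total mass $|\sigma|$, and let $\omega>0$. Finitely many points divide $(0,1)$ into open cells $I$ such that*
$$\sigma(I)\le1,\qquad |I|\,\sigma(I)\le\omega,\qquad \sum_I\min(\omega^2/|I|,\ \omega)\le\omega(1+10|\sigma|).$$

PROOF. Starting from $(0,1)$, bisect every open interval with $|I|\sigma(I)>\omega$. The process terminates because $\sigma$ is finite. The minimal bisected intervals $J$ are disjoint and satisfy $1/|J|<\sigma(J)/\omega$. The sum of $1/|I|$ over $J$ and its ancestors is at most $2/|J|$. Hence the sum of $1/|I|$ over all bisected intervals is at most $2|\sigma|/\omega$, and the sum over their children is at most $8|\sigma|/\omega$. The sum in the lemma is so far at most $\omega+8\omega|\sigma|$.

Adding at most $|\sigma|$ quantile points ensures $\sigma(I)\le1$. Each added point increases the sum by at most $2\omega$. □

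Now fix a round $t$ in a good window with first round $t_0$. Write $E=E_m$, $\beta=\beta_m$ and $\omega=c_0R_t/\beta\le E/\beta$. Suppose, for a contradiction, that $\theta_t<\omega$. Then $t$ is slow. We bound $N(r_t)$ by a part within cells and a part between cells. We omit the feature superscript when working on one feature.

**Step 1: the cells.** On each feature, let $\sigma$ be the sum of three measures:

- the absolute jumps of $r_{t_0}$;
- a mass $\alpha_s/\Gamma$ at $z_s$ for each round $t_0\le s<t$ that uses this feature;
- the measure with density $\beta\big(1+\bar\rho_m^2/(\zeta^2E)+\omega/(u+\omega)^2\big)$.

Their masses are at most $3\beta$, $\beta$ and $4\beta$, respectively. Apply Lemma 6. Since $\sigma(I)\le1$, the variation of $r_s$ in a cell $I$ is at most $\Gamma$ for $t_0\le s\le t$. Also $\alpha_s\le\Gamma$ whenever a round $t_0\le s<t$ cuts inside a cell.

Apply $|I|\sigma(I)\le\omega$ to the three terms of the density. This gives

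$$|I|\le\frac{\sqrt E}\beta,\qquad \int_I\bar\rho_m\le\frac{\zeta E}\beta,\qquad |I|\le2\zeta\,(u(z)+\omega)\quad(z\in I).\tag{14}$$

The second bound uses Cauchy–Schwarz. For the third, $u\le u(z)+|I|$ on $I$, so $|I|\le\beta^{-1/2}(u(z)+|I|+\omega)$, and $\beta^{-1/2}\le\zeta\le1/2$.

**Step 2: a potential for each cell.** Let $D=(p^*+q^*)/2\asymp1$. For a subinterval $J$ of a cell $I$ and a round $s\in[t_0,t]$, define $Z_J>0$ and $y_J$ by

$$\int_JDe^{\pm r_s}=Z_Je^{\pm y_J}.$$

Then $y_J$ lies between the extreme values of $r_s$ on $J$, and

$$Z_J=\min_y\int_JD\cosh(r_s-y),\qquad c|J|\le Z_J\le C_A|J|.$$

Adding a constant to $r_s$ on $J$ leaves $Z_J$ unchanged. At round $t_0$, the variation in $I$ is at most $\sigma(I)\le1$, so

$$Z_I-\int_ID\le C|I|\sigma(I)^2\le C\omega\,\sigma(I).\tag{15}$$

The function $p^*-q^*$ equals $w$ at $F^*$. By (3), its integral over any interval is at most $2\lambda$ in absolute value. Thus the integrals of $p_s-D$ and $q_s-D$ over subintervals of $I$ are bounded in absolute value by

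$$\kappa_{s,I}=\lambda+\int_I\rho_s .$$

The functions $e^{\pm(r_s-y_J)}$ have supremum and variation at most $C_A$ on $J$. Summation by parts in $w_s=p_se^{r_s}-q_se^{-r_s}$ therefore gives

$$\Big|\int_Jw_s-2Z_J\sinh y_J\Big|\le C_A\,\kappa_{s,I}\cosh y_J.\tag{16}$$

**Step 3: the effect of one round.** A round $t_0\le s<t$ can change $Z_I$ only for the cell $I$ that contains its cut point. Split that cell into $I_+$ and $I_-$ as in Lemma 3, with parameters $Z_\pm,y_\pm$. Put $g=y_+-y_-$, $g^-=\max(-g,0)$ and $Z_{\min}=\min(Z_+,Z_-)$.

By (5) and (16), there is $\chi=C_A\kappa_{s,I}/Z_{\min}$ with $\tanh y_+\ge-\chi$ and $\tanh y_-\le\chi$. If $\chi\le1/2$, then $g^-\le4\chi$. Otherwise $g^-\le\Gamma\le2\Gamma\chi$. In both cases,

$$Z_{\min}\,g^-\le C_A\kappa_{s,I}.$$

We have the identity

$$Z_I^2=Z_+^2+Z_-^2+2Z_+Z_-\cosh g .$$

The round preserves $Z_\pm$ and replaces $g$ by $g-\alpha_s$. By convexity, and since $\alpha_s,g^-\le\Gamma$,

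$$\cosh(g-\alpha_s)-\cosh g\le\alpha_s\sinh(\alpha_s+g^-)\le C_A\alpha_s(\alpha_s+g^-).$$

Concavity of the square root and $Z_+Z_-/Z_I\le Z_{\min}$ now show that $Z_I$ increases by at most

$$C_A\big(\alpha_s^2|I|+\alpha_s\kappa_{s,I}\big).\tag{17}$$

**Step 4: the part within cells.** We sum (17) over the rounds $t_0\le s<t$ that cut inside a cell. We use $\sum\alpha_s\le\Gamma\beta$ and $\sum\Delta_s\le E$. By (6) and (14),

$$\sum\alpha_s^2|I|\le2\zeta\Big(\sum\alpha_s^2u(z_s)+\omega\Gamma^2\beta\Big)\le C_A\zeta E .$$

Since the window is early, $\lambda\sum\alpha_s\le\Gamma\zeta E$. By (14), the slow rounds contribute at most $\Gamma\zeta E$ to $\sum\alpha_s\int_I\rho_s$.

For the other rounds, (4), (10) and (14) give $\int_I\rho_s\le CE/\beta$. These rounds have $\theta_s>\zeta^{-2}E/\beta$ and, by (7), $\underline\theta_s\ge E/(A\Gamma\beta)$. By (6), their step sizes sum to at most $C_A\zeta\beta$. They too contribute at most $C_A\zeta E$.

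Combining these bounds with (15), and summing over the cells of all features, we obtain at round $t$

$$\sum_I\Big(Z_I-\int_ID\Big)\le C\omega\beta+C_A\zeta E.\tag{18}$$

**Step 5: the part between cells.** At round $t$, (3) gives $|\int_Iw_t|\le2\omega$. We claim that, for small enough $\zeta$,

$$Z_I(\cosh y_I-1)\le C\min(\omega^2/|I|,\ \omega),\tag{19}$$

with $C$ independent of $A$ and $c_0$.

Since $p,q\asymp1$, there is a constant $K_1$ such that, wherever $|r_t|\ge K_1$, the function $w_t$ has the sign of $r_t$ and $|w_t|\ge c\cosh r_t$. Suppose first that $|y_I|\ge K_1+\Gamma$. Then this holds throughout $I$ with a single sign. Thus

$$c|I|\le Z_I\cosh y_I=\int_ID\cosh r_t\le C\omega,$$

which implies (19).

Suppose instead that $|y_I|<K_1+\Gamma$, so that $\cosh y_I\le C_A$. Because $t$ is slow, (14) gives $\kappa_{t,I}\le2\zeta E/\beta\le2\zeta A\omega/c_0$. If $\zeta$ is small in terms of $A$ and $c_0$, then (16) gives $Z_I|\sinh y_I|\le2\omega$. Now (19) follows from $\cosh y-1\le\min(\sinh^2y,|\sinh y|)$ and $Z_I\ge c|I|$.

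**Step 6: the contradiction.** For every cell,

$$\int_ID(\cosh r_t-1)=\Big(Z_I-\int_ID\Big)+Z_I(\cosh y_I-1).$$

Sum this identity and apply (10), (18), (19) and Lemma 6. We get

$$R_t\le C\omega\beta+C_A\zeta E\le(Cc_0+C_AA\zeta)R_t ,$$

where $C$ depends on neither $A$ nor $c_0$. Choose $c_0\le1$ with $Cc_0\le1/3$. Then choose $\zeta$ small enough for Step 5 and for $C_AA\zeta\le1/3$. This contradicts $R_t>0$. □

## F. PROOF OF THEOREM 2

Let $\xi\in(0,1]$ be fixed below. We will choose $A$, $\zeta$ and $K$ in terms of $\xi,\eta,d,M$ only. We may therefore assume $B\ge\zeta^{-2}$, since replacing $B$ by $\zeta^{-2}B$ changes only the final constant.

**Rounds satisfying (8).** Fix such a round $\tau$ and its windows. In each window, the sum of $\Delta_t/R_t$ over the rounds $t<\tau$ is at most $1+\ln A$. Indeed, the last term is at most $1$, and the others are bounded by a telescoping sum of logarithms. By (7), the steps of any window multiply $B_t$ by at most $(eA)^{C_1}$.

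In a good window we have $\underline\theta_t\ge c_0R_t/\beta_m$. This follows from Lemma 5 for the rounds of that window, and from (7) for earlier rounds. By (6),

$$\alpha_t\le(C_1/c_0)\,\beta_m\Delta_t/R_t .$$

The steps of a good window therefore multiply $B_t$ by at most $C_2\ln A$, with $C_2$ independent of $A$.

Choose $A\ge3$ with $C_2\ln A\le A^\xi$, and then choose $\zeta$ as in Lemma 5. Let $t\le\tau$ lie in window $m$, and suppose that all rounds before $t$ lie in early windows. By Lemma 4 and $A^m\le R_0/R_t\le C/R_t$,

$$B_t\le B\,(eA)^{C_1C\zeta^{-4}}A^{\xi(m+1)}\le C_\xi BR_t^{-\xi}.\tag{20}$$

If every window is early, then (20) applies to $\tau$. Otherwise let $t'\le\tau$ be the first round of the first window that is not early. Then (20) gives $B_{t'}\le C_\xi BR_\tau^{-\xi}$. Since that window is not early,

$$R_{t'}<\lambda B_{t'}/\zeta\le C_\xi KR_\tau^{1-\xi}.$$

Take $K=(C_1/\xi)^2$ and apply (7) from $t'$ to $\tau$. In both cases we conclude that

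$$B_\tau\le C_\xi BR_\tau^{-(1+C_1)\xi}.\tag{21}$$

**All rounds.** Let $R_t>0$, and let $\tau\le t$ be the last round satisfying (8). For $\tau<s<t$ we have $\theta_s>KR_s/B_s$. Hence (6) and (7) give

$$\alpha_s\le\xi B_s\Delta_s/R_s .$$

These rounds together multiply $B_s$ by at most $(R_0/R_t)^\xi$. If $\tau<t$, round $\tau$ itself multiplies it by at most $1+C_1$. With (21), this gives

$$B_t\le C_\xi BR_t^{-(2+C_1)\xi}.$$

If no round up to $t$ satisfies (8), the same argument applies starting from $B_0=B$.

**The rate.** It suffices to treat $\delta\le1$, because $R_t\le C$. Set $\xi=\delta/(4+2C_1)$. By (6) and (7),

$$\Delta_t\ge\frac{R_t^2}{4B_t^2}\ge\frac{R_t^{2+\delta}}{C_\delta B^2}.$$

As long as $R_{t+1}>0$, it follows that

$$R_{t+1}^{-1-\delta}-R_t^{-1-\delta}\ge\Delta_tR_t^{-2-\delta}\ge\frac1{C_\delta B^2}.$$

Summing gives $R_t\le(C_\delta B^2/t)^{1/(1+\delta)}$. The same bound is trivial when $R_t\le0$. □

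## G. PROOF OF THEOREM 3

Let $\kappa=C_3\sqrt\varepsilon$, where $C_3$ is a large constant, and take $\varepsilon_0$ small enough that $\kappa$ is small. Put $n=8\lfloor B/(8\kappa)\rfloor\ge B/(2\kappa)$ and $x_i=i$.

The base ranker gives one score to even instances and a lower score to odd instances. We choose the difference so that $W_{ij}=(1+\kappa)/2$ for even $i$ and odd $j$. There are no feedback pairs, so $T_{ij}=\eta/2$.

Every function on these instances is additive. The convex function $\Phi$ is invariant under permutations that preserve parity. It therefore has a minimizer $F^*=y\,I(i\text{ even})$, where $y$ minimizes

$$\ln(1+\cosh y)+\ln(1+\cosh y-\kappa\sinh y).$$

The implicit function theorem gives $y=\kappa/2+O(\kappa^2)$. Hence $\kappa/3\le y\le\kappa$ and $\|F^*\|\le n\kappa\le B$. By Lemma 2(a) with $\lambda=0$, we have $\Phi(0)-\Phi(F^*)\le C\kappa^2$.

Suppose that $L_p(F_t)\le(1+\varepsilon)L_p(F^*)$. The same lemma gives $\int r^2\le C\kappa^2/C_3^2$ for $r=F^*-F_t$. Divide the middle half of the instances into $n/4$ disjoint adjacent pairs. A pair whose residuals differ by more than $y/2$ contributes at least $y^2/(8n)$ to $\int r^2$. For large $C_3$, at most $n/8$ pairs can do so.

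On each of the remaining pairs, the two values of $F_t$ differ by at least $y/2$. Only stumps that cut between the members of a pair affect this difference. Let $\mathcal S$ be the set of rounds $s<t$ with $u(z_s)\ge1/4$. Then

$$\sum_{s\in\mathcal S}\alpha_s\ge\frac{ny}{16}\ge cB,\qquad \sum_{s\in\mathcal S}\alpha_s^2\le C\sum_{s<t}\Delta_s\le C\kappa^2,$$

where the second bound uses (6). By Cauchy–Schwarz, $t\ge|\mathcal S|\ge cB^2/\kappa^2=cB^2/(C_3^2\varepsilon)$. □
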